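# Dimension-Independent Log-Concave Sampling Below the Square-Root Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

Dimension-free guarantees for sampling from $\pi\propto e^{-V}$ assume $\alpha I\preceq\nabla^2V\preceq H$ and depend on $\tau=\operatorname{tr}(H)/\alpha$. The condition number $\kappa$ can be comparable to $\tau$, so even a fully accelerated sampler of cost $\sqrt\kappa$ would need $\sqrt\tau$ queries. We break this barrier. After a one-time polynomial preprocessing, each nearly independent, high-accuracy sample costs $\tilde O(\tau^{2/5})$ first-order queries. Given draws from a warm distribution, $\tilde O(\tau^{0.49})$ queries suffice in total.

The matrix $H$ is essential. If only $\operatorname{tr}\nabla^2V\le\alpha\tau$ is assumed, every algorithm needs $\tilde\Omega(\sqrt\tau)$ queries per sample, even after polynomial preprocessing. Under the matrix bound, our lower bound is $\tilde\Omega(\tau^{1/3})$. The main tool is a reverse Cramér–Rao inequality for log-concave measures.

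## 1 Introduction

Many targets $\pi\propto e^{-V}$ on $\mathbb R^d$ are strongly curved in only a few directions. Freund et al. (2022), Liu et al. (2023a) and Zhang et al. (2026) model this by a fixed matrix $H\succeq\nabla^2V$, and replace the dimension in Langevin bounds by $\operatorname{tr}(H)$. The last of these works reaches KL error $\epsilon^2$ in $\tilde O(\kappa^{2/3}\tau^{1/3}\epsilon^{-2/3})$ steps, where $\kappa=\|H\|/\alpha$.

The motivating examples have low rank or power-law spectra. For these, $\tau$ is close to $\kappa$, and the condition number is the whole cost. Acceleration aims to reduce that cost to $\sqrt\kappa$. This leaves two questions. *Can sampling be faster than $\sqrt\kappa$ without paying for the dimension? Does the matrix $H$ give anything beyond a bound on $\operatorname{tr}\nabla^2V$?*

For Gaussians, linear algebra removes the large eigenvalues. For general $V$, no linear change of variables need reduce the condition number, as an interval with steep walls shows. We nevertheless answer both questions positively.

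**Table 1.** Queries per sample, up to logarithms. The fourth column uses $\kappa,d\le\tau$.

| Method | Start | Queries | Worst case in $\tau$ | Reference |
|---|---|---|---|---|
| Overdamped Langevin | cold | $\kappa\tau/\epsilon^2$ | $\tau^2$ | Freund et al. (2022) |
| Randomized midpoint | cold | $\kappa^{2/3}\tau^{1/3}/\epsilon^{2/3}$ | $\tau$ | Zhang et al. (2026) |
| Exact underdamped | cold | $\kappa^{2/3}d^{1/3}$ | $\tau$ | Chen et al. (2026a) |
| Proximal bouncy particle | warm | $\kappa^{1/2}d^{1/4}$ | $\tau^{3/4}$ | Chen et al. (2026b) |
| Local preconditioning | warm draws | $\tau^{0.49}$ | $\tau^{0.49}$ | **Theorem 5.2** |
| Covariance preconditioning | preprocessed | $N_H$ | $\tau^{2/5}$ | **Theorem 4.2** |
| Lower bound | preprocessed | | $\tau^{1/3}$ | **Theorem 6.1** |
| Lower bound, trace only | preprocessed | | $\tau^{1/2}$ | **Theorem 6.1** |

The contributions are as follows.

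- We give what are, to our knowledge, the first bounds polynomially below $\sqrt\tau$ that hold for all potentials in this class. They depend polylogarithmically on $1/\epsilon$ and need no third derivative.
- We prove lower bounds that survive amortization over polynomially many samples. They separate the matrix assumption from the pointwise trace assumption.
- We prove a reverse Cramér–Rao inequality. It shows that after the stiff coordinates are whitened, their curvature is rarely encountered.

The results have limits. The per-sample exponent is located only in $[1/3,2/5]$. We do not speed up the first sample from a cold start. Successive samples are nearly independent in the sense of Definition 3.2, which is weaker than closeness to a product law. We count only oracle queries.

**Notations.** We write $\|x\|_M^2=x^\top Mx$. The letters $C,c$ denote positive absolute constants, and $\zeta$ is a fresh standard Gaussian vector unless stated otherwise. The Huber function is
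$$\chi(r)=\sup_{|s|\le1}(sr-s^2/2)\simeq\min(r^2,|r|).$$
The notation $\tilde O,\tilde\Omega$ hides powers of logarithms of $\tau$, $1/\epsilon$, the warmness and the number of samples.

## 2 Related Work

**Dimension-free complexity.** The Langevin analyses above use $H$ through $\operatorname{tr}(H)$ and $\|H\|$. For quadratic minimization, Liu et al. (2023b) obtain the exponent $1/3$ under a trace bound. OpenAI (2026) and Guo et al. (2026) make the dimension dependence of smooth sampling subpolynomial. In terms of $\kappa$ alone, $\sqrt\kappa$ queries are needed for one sample even from a Gaussian (Chewi et al., 2023).

**Accelerated samplers.** Our Markov chain is a small modification of the proximal bouncy particle sampler of Chen et al. (2026b), which builds on Lee et al. (2021) and Bierkens et al. (2020). Its reflection and half-turn moves are theirs. Our analysis needs only a Poincaré inequality and typical curvature. It follows the hypocoercive strategy of Dolbeault et al. (2015) and uses the singular-value gap of Chatterjee (2023).

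**Preconditioning.** Rounding once and then generating nearly independent samples is standard for convex bodies (Kannan et al., 1997; Lovász and Vempala, 2007). Hird and Livingstone (2025) study when linear preconditioning reduces the condition number. Our gain does not require such a reduction.

## 3 Preliminaries

### 3.1 The Markov chain

Let $U$ be smooth and convex, let $\mu\propto e^{-U}$, and let $h>0$. Let $\Pi$ be the law of $(x,y)$ when $x\sim\mu$ and $q=(x-y)/h\sim\mathcal N(0,I)$ are independent. Given $y$, the law of $q$ is
$$\rho_y(q)\propto e^{-f(q)-\|q\|^2/2},\qquad f(q)=U(y+hq).$$
Write $\hat\nabla f=\nabla f+\delta\zeta$, with a tiny $\delta$ fixed below. We use four moves.

- $\Pi_x$ resamples $y$ given $x$.
- $\Pi_y$ resamples $x$ given $y$.
- $\mathcal R$ replaces $y$ by $2x-y$.
- $\mathcal K$ keeps $y$ and draws $\tilde q\sim\rho_y$ and $v\sim\mathcal N(0,I)$. With $q_\circ=-\hat\nabla f(\tilde q)$, it runs $\dot q=v$, $\dot v=q_\circ-q$ for half a period. During the run, $v$ is reflected in $w^\perp$ at rate $\langle v,w\rangle_+$, where $w=\hat\nabla f(q)+q_\circ$ uses fresh noise.

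Every move preserves $\Pi$. For $\mathcal K$, this is the invariance of the boomerang sampler (Bierkens et al., 2020): for each fixed $q_\circ$, the run preserves $\rho_y\otimes\mathcal N(0,I)$. The chain has transition operator
$$\mathcal P=(1-2\gamma)\mathcal K\mathcal R+\gamma\Pi_x+\gamma\Pi_y .$$

### 3.2 Assumptions

**Assumption 3.1.** The potential $V$ is $C^2$, $\nabla V(0)=0$, and $\alpha I\preceq\nabla^2V\preceq H$ for known $\alpha>0$ and $H$. A query at $x$ returns $V(x)$ and $\nabla V(x)$.

We rescale and rotate so that $\alpha=1$ and $H=\operatorname{diag}(\lambda_1\ge\dots\ge\lambda_d)$. Put $\lambda_i=0$ for $i>d$. Then $d\le\tau$ and $\lambda_i\le\tau/i$.

**Definition 3.2.** A law $\nu$ is *$W$-warm* if $\nu\le W\pi$. A sequence $X_1,\dots,X_n$ is an *$\epsilon$-sample* if
$$|\mathbb P(\mathcal E,\ X_j\in B)-\mathbb P(\mathcal E)\pi(B)|\le\epsilon$$
for every $j$, every Borel set $B$, and every event $\mathcal E$ determined by $X_1,\dots,X_{j-1}$.

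### 3.3 A preconditioning framework

Fix $\epsilon\in(0,1/2)$ and $W\ge1$. Let $L=C_0\log(2\tau W/\epsilon)$ with $C_0$ large, and let $\delta=e^{-L}$. A quantity is *negligible* if it is at most $(\tau L)^C\delta^c$, with $C,c$ independent of $C_0$.

Take $1\le N\le\tau$ and an integer $m\ge1$ with $\sum_{i>m}\lambda_i^2\le N^4$. Define
$$\Omega=\operatorname{diag}\big(\min(1,\lambda_i/N^2)\,\mathbf 1_{i\le m}\big),\qquad \eta=N^{-2}L^{-8},\qquad S=\eta\,\Omega. \tag{1}$$

**Definition 3.3.** An invertible matrix $A$ is an *$(N,m)$-preconditioner* if $V_A(x)=V(Ax)$ and $\pi_A\propto e^{-V_A}$ satisfy:

- **(P1)** $\nabla^2V_A\preceq H$;
- **(P2)** $\operatorname{Cov}(\pi_A)\preceq L^{11}I$;
- **(P3)** $\mathbb E_{\pi_A}\,\chi(\|\nabla V_A\|_{2S})\le1$.

**Proposition 3.4.** Given an $(N,m)$-preconditioner, there is a Markov kernel $\mathcal Q$ using $NL^{O(1)}$ queries such that $\mathrm{KL}(\nu\mathcal Q\|\pi)\le\epsilon^2$ for every $W$-warm $\nu$.

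The next two sections construct preconditioners.

## 4 Dimension-free Analysis of Covariance Preconditioning

The Cramér–Rao inequality says $\mathbb E[\nabla V\nabla V^\top]\succeq\operatorname{Cov}(\pi)^{-1}$. Property (P3) needs a bound in the opposite direction.

**Theorem 4.1 (Reverse Cramér–Rao inequality).** Let $X\sim\pi\propto e^{-V}$ with $V\in C^2$. Let $P$ be an orthogonal projection of rank $m\ge1$, and let $Q=I-P$. Suppose that, for some $\beta\ge1$,
$$Q\preceq\nabla^2V\preceq\beta P+\lambda Q,\qquad P\preceq\operatorname{Cov}(PX)\preceq4P .$$
Then every matrix $0\preceq S\preceq P$ satisfies
$$\mathbb E\,\chi\big(\|\nabla V(X)\|_S\big)\le C\log^3(e\beta)\,\Big(m\sqrt{\|S\|}+\lambda\operatorname{tr}S\Big).$$

The ambient dimension is absent, and the large curvature $\beta$ enters only through a logarithm. Both terms are needed. The first is attained by a cube with steep walls. The second is attained by $V(t,y)=\frac\lambda2\|t-y\|^2+\frac12\|y\|^2$, with $P$ the projection on $t$.

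Let $N_H$ be the least positive integer $N$ with
$$\sum_i\min(\lambda_i,N^2)\min(\lambda_i,\lambda_{N+1})\le N^4. \tag{2}$$
The left side is at most $\tau^2/N$ and at most $\|H\|_F^2$, and it vanishes at $N=d$. Hence
$$N_H\le\min\big\{\lceil\tau^{2/5}\rceil,\ \lceil\|H\|_F^{1/2}\rceil,\ d\big\}.$$

**Theorem 4.2.** Under Assumption 3.1, a preprocessing step with $\tilde O(N_H\kappa^{2/3}d^{1/3})$ expected queries produces, with probability at least $1-\epsilon$, a kernel $\mathcal Q$ with the following properties. It uses $\tilde O(N_H)$ queries, and $\mathrm{KL}(\nu\mathcal Q\|\pi)\le\epsilon^2$ for every $W$-warm $\nu$.

Consequently, an $\epsilon$-sample of length $n$ can be generated from a cold start with
$$\tilde O\big(\tau^{7/5}+nN_H\big)\le\tilde O\big(\tau^{7/5}+n\,\tau^{2/5}\big)$$
expected queries.

If $\lambda_i\simeq\kappa i^{-p}$ with a fixed $p>1$, then $N_H=O(\kappa^{(p+1)/(p^2+2p+2)})$. For $p=2$ this is $\kappa^{3/10}$, whereas the randomized midpoint bound is $\kappa\epsilon^{-2/3}$.

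## 5 Dimension-free Analysis of Local Preconditioning

Estimating a covariance takes many samples. A weaker preconditioner can be read from the shape of $V$ near one point. Define
$$D_x(u)=V(x+u)+V(x-u)-2V(x),\qquad G(u)=-\log\int\sqrt{\pi(x+u)\pi(x-u)}\,dx.$$
These measure the local and the global cost of a translation by $u$.

**Lemma 5.1 (Local to global).** Under Assumption 3.1, let $X_0\sim\pi$, $m\ge1$ and $0<\varrho\le C\tau$. Except with negligible probability, every $u$ with $\|u\|\le\varrho$ and $D_{X_0}(u)\le m$ satisfies
$$G(\theta u/2)\le C\theta mL+\theta^2\lambda_{m+1}\varrho^2\qquad\text{for all }\theta\in(0,1].$$

**Theorem 5.2.** Under Assumption 3.1, suppose we are given $O(\log(\tau/\epsilon))$ independent draws from an $O(1)$-warm law. Then $\tilde O(\tau^{0.49})$ queries suffice to output a point whose law $\hat\pi$ satisfies $\mathrm{KL}(\hat\pi\|\pi)\le\epsilon^2$.

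This count includes learning the preconditioner. We have not optimized the exponent.

## 6 Lower Bounds

**Theorem 6.1.** Let $n\ge1$, $k\ge2$ and $k\ge C\log^2(nk)$. There is a family of even $C^2$ potentials on $\mathbb R^k$ with
$$\nabla^2V\succeq I,\qquad\operatorname{tr}\nabla^2V\le Ck^2\log^4(nk),$$
for which the following holds. Any algorithm that outputs an $(nk)^{-4}$-sample of length $n$ for every member makes at least $c\,nk/\log^2(nk)$ expected queries on some member.

For polynomially many samples, this has two consequences.

- Under the pointwise bound $\operatorname{tr}\nabla^2V\le\tau$, each sample costs $\tilde\Omega(\sqrt\tau)$ queries. So Theorem 4.2 fails without the matrix $H$.
- Under Assumption 3.1, place the family on the first $k$ coordinates and a standard Gaussian on the rest. Each sample then costs $\tilde\Omega(\max_k\min(k,\sqrt{\lambda_k}))$ queries. This is $\tilde\Omega(\tau^{1/3})$ for the worst $H$, and $\tilde\Omega(\kappa^{1/(p+2)})$ for the power law with $d\simeq\kappa^{1/p}$. For $H=\kappa I$ with $\kappa\ge d^2$, it matches the upper bound $\tilde O(d)$.

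## 7 Overview of Proof

**The inequality.** To control $\langle\nabla V,b\rangle$, we show that $\pi$ overlaps its translate in direction $b$. Reweight $\pi$ so that its mean moves by $b$, and transport $\pi$ to the reweighted law. The displacement equals $b$ only on average. We split $\pi$ into cells on which the $m$ stiff coordinates of the displacement are nearly constant. We then transport all of $\pi$ onto each cell and average the maps. The stiff displacement becomes nearly constant, at an entropy cost of about $m$. Averaging cannot increase the remaining displacement, so the two costs add.

**The sampler.** We replace $V$ by its Moreau envelope in the stiff coordinates. Property (P3) implies that this changes the normalizing constant by a bounded factor, so a rejection step removes the bias. It also implies that the new Hessian has Frobenius norm $\tilde O(N^2)$ with high probability. The chain can then use steps of size about $1/N$.

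**The lower bound.** The target is a Gaussian confined to a random polytope with Poisson facets. Each true sample certifies a facet-free set of intensity about $k$. Each query reveals a set of expected intensity $O(1)$.

## 8 Conclusion

A fixed Hessian bound permits sampling below $\sqrt\tau$, while in the amortized model a pointwise trace bound does not. Two questions remain: whether the per-sample exponent is $1/3$, and how far below $\sqrt\tau$ one can go for a single sample from a cold start.

## A Proof of Theorem 4.1

Normalize $\int e^{-V}=1$ and $\mathbb EX=0$. By Prékopa's theorem, $G$ is convex, and $G(0)=0$.

If $0\preceq\nabla^2V\preceq M$, then for all $x,v,z$,
$$V(x+\tfrac v2)+V(x-\tfrac v2)\le V(x+v+z)+V(x-v-z)+\tfrac12\|z\|_M^2. \tag{3}$$
To see this, write $x\pm\frac v2$ as the midpoint of $x\pm(v+z)$ and $x\mp z$. Then use $D_x(z)\le\|z\|_M^2$ and $D_x(v+z)\ge0$.

We use standard facts about Knothe maps (Bogachev et al., 2005). For absolutely continuous $\nu$, there is a unique increasing triangular map $T$ with $T_\#\pi=\nu$. It satisfies $\pi=(\nu\circ T)J_T$ almost everywhere, where $J_T=\prod_i\partial_iT^i$. Compositions and convex combinations of increasing triangular maps are increasing triangular. Every such map satisfies $\int(\varphi\circ T)J_T\le\int\varphi$ for $\varphi\ge0$, by the one-dimensional case and Fubini's theorem.

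The first lemma is Knothe's proof of the Prékopa–Leindler inequality.

**Lemma A.1.** Let $T_j$ be the Knothe map from $\pi$ to $\nu_j$. Let $p_j$ be probability weights such that $\sum p_j\nu_j$ has a second moment, and put $\bar T=\sum p_jT_j$. For continuous $\Psi$ of at most quadratic growth,
$$-\log\int e^{-\Psi}\le\sum_jp_j\mathrm{KL}(\nu_j\|\pi)+\mathbb E\Big[\Psi(\bar TX)-\sum_jp_jV(T_jX)\Big].$$

*Proof.* Change of variables and Jensen's inequality give
$$\log\int e^{-\Psi}\ge\mathbb E\big[V(X)-\Psi(\bar TX)+\log J_{\bar T}(X)\big].$$
By concavity, $\log J_{\bar T}\ge\sum p_j\log J_{T_j}$. The Jacobian equation gives $\mathbb E\log J_{T_j}=\mathbb E[V(T_jX)-V(X)]-\mathrm{KL}(\nu_j\|\pi)$. ∎

**Lemma A.2.** Let $\nu$ have a second moment. Put $R=\mathrm{KL}(\nu\|\pi)<\infty$, $b=\int Px\,d\nu$ and $s=m^{-1}\int\|Px\|^2d\nu$. For $\theta\in(0,1]$,
$$G(\theta b/4)\le C\theta m\log\big(e\beta(1+s)\big)+\theta R+\theta^2\lambda R.$$

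*Proof.* Let $T$ be the Knothe map from $\pi$ to $\nu$. Apply Lemma A.1 to $\frac12(\mathrm{id}+T)$ with $\Psi=V$. Since $\nabla^2V\succeq Q$, it gives $\mathbb E\|Q(TX-X)\|^2\le4R$.

Partition the range of $P$ into cubes of side $\beta^{-1/2}$, indexed by $j\in\mathbb Z^m$. Let $p_j$ be the probability that $P(TX-X)$ lies in cube $j$, and let $\pi_j$ be $\pi$ conditioned on that event. An integer variable with second moment $\sigma^2$ has entropy at most $C\log(e+\sigma^2)$. Therefore
$$\mathrm{Ent}:=\sum_j p_j\log(1/p_j)\le Cm\log\big(e\beta(1+s)\big).$$
Moreover $\sum p_j\mathrm{KL}(\pi_j\|\pi)=\mathrm{Ent}$. Since $\sum p_jT_\#\pi_j=\nu$, also $\sum p_j\mathrm{KL}(T_\#\pi_j\|\pi)\le R+\mathrm{Ent}$.

Let $T_j$ be the Knothe map from $\pi$ to $\pi_j$. Then $T\circ T_j$ is the Knothe map from $\pi$ to $T_\#\pi_j$. Define
$$X_-=(1-\theta)X+\theta\sum_jp_jT_jX,\qquad X_+=(1-\theta)X+\theta\sum_jp_jT(T_jX).$$
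The vector $P(T(T_jX)-T_jX)$ lies in cube $j$ almost surely, and the $p_j$-average of its mean is $b$. Hence
$$X_+-X_-=\theta(b+z),\qquad\|Pz\|^2\le m/\beta.$$
Since $\sum p_j\pi_j=\pi$, Jensen's inequality gives $\mathbb E\|Qz\|^2\le\mathbb E\|Q(TX-X)\|^2\le4R$.

Take $\Psi(x)=\frac12[V(x+\theta b/4)+V(x-\theta b/4)]$ and $\bar TX=\frac12(X_++X_-)$. By (3),
$$\Psi(\bar TX)\le\tfrac12\big[V(X_+)+V(X_-)\big]+\tfrac{\theta^2}{16}\big(\beta\|Pz\|^2+\lambda\|Qz\|^2\big).$$
Bound $V(X_\pm)$ by convexity. Lemma A.1 then gives
$$G(\theta b/4)\le\theta(\mathrm{Ent}+R/2)+\tfrac{\theta^2}{16}(m+4\lambda R).\qquad∎$$

**Lemma A.3.** For every $u$ and every integer $J\ge0$, the variable $Y=\langle\nabla V(X),u\rangle$ satisfies
$$\mathbb E\chi(Y)\le22(J+1)G(u)+2^{-J}\mathbb EY^2.$$

*Proof.* For either sign,
$$2G(u)\ge2\big(1-e^{-G(u)}\big)=\mathbb E\Big(1-\sqrt{\pi(X\pm2u)/\pi(X)}\Big)^2.$$
By convexity, the square root is at most $e^{\mp Y}$. Adding the two cases gives $\mathbb E\min(1,Y^2)\le11G(u)$. Apply this to $2^{-j}u$, using $G(2^{-j}u)\le2^{-j}G(u)$. Conclude with the pointwise bound
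$$\chi(y)\le\sum_{j=0}^J2^{j+1}\min(1,4^{-j}y^2)+2^{-J}y^2.\qquad∎$$

*Proof of Theorem 4.1.* Assume $S\ne0$. Put $\ell=\|S\|^{1/2}$, $\Omega=S/\ell^2$, $\mathsf L=\log(e\beta)$ and $\mathcal E=\ell m+\lambda\operatorname{tr}S$. Let $X'$ be an independent copy of $X$. On the range of $P$, set
$$\Sigma=\operatorname{Cov}(PX),\qquad\Upsilon=\Omega^{1/2}\Sigma^{-1}PX'+\zeta,\qquad b=\mathbb E[PX'\mid\Upsilon].$$
Then $\mathbb E\,b\Upsilon^\top=\Omega^{1/2}$, $\mathbb E\,bb^\top\preceq4P$ and $\operatorname{Cov}\Upsilon\preceq2P$. The mutual information of $X'$ and $\Upsilon$ is at most $\frac12\operatorname{tr}\Omega\le m/2$.

Apply Lemma A.2 to the law of $X'$ given $\Upsilon$, with $\theta=\ell$, and average. This gives $\mathbb EG(\ell b/4)\le C\mathsf L\mathcal E$. Integration by parts gives $\mathbb E\|P\nabla V\|^2\le\beta m$. Lemma A.3 with $J=\lceil\log_2\beta\rceil$ therefore yields
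$$\mathbb E\,\chi\big(\ell\langle\nabla V(X),b\rangle/4\big)\le C\mathsf L^2\mathcal E. \tag{4}$$

Fix $g$ with $\|g\|_\Omega>0$, and let $Z=\langle\Omega^{1/2}g,\Upsilon\rangle/\|g\|_\Omega$. Then $\mathbb E[\langle g,b\rangle Z]=\|g\|_\Omega$. The variable $Z$ is centered and log-concave with variance at most $2$, so it has exponential tails. Its clipping $\bar Z$ at level $B=C\mathsf L\ge8$ therefore satisfies $\mathbb E(Z-\bar Z)^2\le1/\beta$.

Let $a=\min(1,\|g\|_S)$, and use the multiplier $a\bar Z/B$ in the definition of $\chi$:
$$\mathbb E\,\chi\big(\ell\langle g,b\rangle/4\big)\ge\frac{a\|g\|_S}{4B}-\frac{\ell\|Pg\|}{2B\sqrt\beta}-\frac{a^2}{B^2}\ge\frac{\chi(\|g\|_S)}{8B}-\frac{\ell\|Pg\|}{\sqrt\beta}.$$
Take $g=\nabla V(X)$ and average. The last term contributes at most $\ell\sqrt m\le\mathcal E$, and (4) finishes the proof. ∎

## B Proof of Proposition 3.4

Until the last paragraph of this appendix, write $V,\pi$ for $V_A,\pi_A$. With $S$ as in (1), define
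$$V^S(x)=\min_a\big\{V(x+S^{1/2}a)+\tfrac12\|a\|^2\big\}.$$
We run the chain on $U=V^S$, with $\mu\propto e^{-U}$ and $h^2=\eta L^{-3}$. Put $\Theta=\operatorname{tr}(S\nabla^2U)$.

### B.1 The softened target

**Lemma B.1.** The following hold.

1. $U\le V$ and $\int e^{-U}\le C\int e^{-V}$. In particular, $\pi\le C\mu$.
2. $\mathbb E_\mu e^{\|\nabla U\|_S^2/4}\le C$ and $\mathbb E_\mu e^{\Theta/14}\le C$.
3. $0\preceq h^2\nabla^2U\preceq L^{-3}I$. Outside a set of negligible $\mu$-measure, $h^2\|\nabla^2U\|_F\le L^{-2}$.
4. $\mu$ has Poincaré constant at most $C_P:=CL^{12}$.

*Proof.* (1) For $\theta>0$, let
$$F_\theta(x)=\min_{\|a\|\le\theta}\Big\{V\big(x+(2S)^{1/2}a\big)+\frac{\|a\|^2}{2\theta}\Big\},$$
and let $F_0=V$. This function is jointly convex in $(x,\theta)$. By Prékopa's theorem, $\theta\mapsto\log\int e^{-F_\theta}$ is concave. Convexity of $V$ gives $F_\theta\ge V-\theta\chi(\|\nabla V\|_{2S})$, so by (P3) the right derivative at $0$ is at most $1$. Hence $\int e^{-F_\theta}\le e^\theta\int e^{-V}$.

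Let $a$ attain $V^{2S}(x)$, and take $\theta=\max(1,\lceil\|a\|\rceil)$. Then $V^{2S}(x)\ge F_\theta(x)+(\theta-1)^3/(2\theta)$. Summing over integers $\theta\ge1$ gives
$$\int e^{-V}\le\int e^{-U}\le\int e^{-V^{2S}}\le C\int e^{-V}. \tag{5}$$

(2) By the implicit function theorem, $\nabla^2U=(M^{-1}+S)^{-1}$, where $M$ is the Hessian of $V$ at the minimizing point. Thus $S^{1/2}\nabla^2U\,S^{1/2}\preceq I$. It follows that
$$V^{2S}=U^S\le U-\tfrac14\|\nabla U\|_S^2,$$
and (5) gives the first bound.

The map $x\mapsto x+\frac16S\nabla U(x)$ is injective. Its Jacobian is at least $e^{\Theta/7}$, and it increases $U$ by at most $\frac14\|\nabla U\|_S^2$. Change of variables gives $\mathbb E_\mu e^{\Theta/7-\|\nabla U\|_S^2/4}\le1$. The second bound follows by Cauchy–Schwarz.

(3) Let $H_{>m}$ be $H$ with its first $m$ diagonal entries set to zero. Then $\|H_{>m}\|_F\le N^2\le1/\eta$. Comparing diagonal entries gives
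$$\nabla^2U\preceq(H^{-1}+S)^{-1}\preceq\hat H:=\Omega/\eta+H_{>m}\preceq I/\eta.$$
Therefore $\|\nabla^2U\|_F^2\le\operatorname{tr}(\hat H\nabla^2U)\le\eta^{-2}(\Theta+1)$. By part 2, $\Theta\le14L$ outside a negligible set.

(4) Take any unit direction. By (P2) and part 1, the marginal of $\mu$ gives mass at least $c$ to an interval of length $CL^{11/2}$. A log-concave density on $\mathbb R$ with standard deviation $\sigma$ is at most $1/\sigma$. Hence $\operatorname{Cov}\mu\preceq CL^{11}I$. By Klartag (2023), a log-concave law on $\mathbb R^d$ has Poincaré constant at most $C\log(d+1)\|\operatorname{Cov}\|$. ∎

### B.2 Evaluating the envelope

**Lemma B.2.** With $O(L^3)$ queries to $V$, one can compute $U(x)$ and $\nabla U(x)$ to accuracy $\delta^2$, for all $x$ outside a set of negligible $\mu$-measure.

*Proof.* Let $\Gamma=28L$ and $\sigma_i=2^{-i}/20$ for $0\le i\le CL$. Call $x$ *regular* if
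$$\|\nabla U(x)\|_S^2\le\Gamma\qquad\text{and}\qquad\mathbb E_\zeta\Theta(x+\sigma_iS^{1/2}\zeta)\le\Gamma\quad\text{for all } i.$$
For $X\sim\mu$, convexity bounds the density of $X+\sigma_iS^{1/2}\zeta$ relative to $\mu$ by $e^{\sigma_i^2\|\nabla U\|_S^2/2}$. Lemma B.1(2) and Cauchy–Schwarz give $\mathbb Ee^{\Theta(X+\sigma_iS^{1/2}\zeta)/28}\le C$. By the inequalities of Jensen and Markov, irregular points have negligible measure.

Fix a regular $x$. Let $\psi(a)=V(x+S^{1/2}a)$, and let $a^*$ minimize $\Phi(a)=\psi(a)+\|a\|^2/2$. Then $\nabla^2\psi\preceq\tau I$ and $\|a^*\|=\|\nabla U(x)\|_S\le\sqrt\Gamma$. Suppose we know $a_0$ with $\|a_0-a^*\|\le r=2^{-i}\sqrt\Gamma$. It suffices to halve $r$ with $O(L^2)$ queries, because $\nabla U(x)=\nabla V(x+S^{1/2}a^*)$.

*The method.* We use the center-of-gravity method with the Gaussian weight $\omega=\mathcal N(a_0,\sigma^2I)$, where $\sigma=\sigma_i$. Let $K_0=\mathbb R^d$. Let $a_j$ be the centroid of $\omega$ restricted to $K_{j-1}$, and set
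$$K_j=K_{j-1}\cap\{a:\langle\nabla\Phi(a_j),a-a_j\rangle\le0\}.$$
After $n=\lceil CL^2\rceil$ steps, return the $a_j$ with the smallest value. By strong convexity, it is enough that some gap $\Delta_j=\Phi(a_j)-\Phi(a^*)$ is at most $r^2/8$.

Suppose that none is. A half-space through the centroid of a log-concave law has mass at most $1-1/e$ (Lovász and Vempala, 2007). So $\omega(K_n)\le(1-1/e)^n$. We derive a conflicting lower bound.

*A point that survives the cuts.* Let $E(u)=U(x+S^{1/2}u)$. The proximal point of $\psi$ at $\sigma\zeta$ is
$$Z=\sigma\zeta-\nabla E(\sigma\zeta)=a^*+\sigma\zeta-g,\qquad g=\nabla E(\sigma\zeta)-\nabla E(0)=\nabla\psi(Z)-\nabla\psi(a^*).$$
Let $\psi_*$ be $\psi$ minus its tangent plane at $a^*$. Then $0\le\psi_*(Z)\le\langle g,Z-a^*\rangle$. Gaussian integration by parts gives
$$\mathbb E\big[\psi_*(Z)+\|g\|^2\big]\le\mathbb E\langle g,\sigma\zeta\rangle\le\sigma^2\Gamma.$$
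With probability at least $1/2$, we have both $\psi_*(Z)+\|g\|^2\le4\sigma^2\Gamma$ and $\langle a_j-a^*,\zeta\rangle\le2\sqrt\Gamma\|a_j-a^*\|$ for all $j\le n$. On this event, since $\sigma\sqrt\Gamma=r/20$,
$$\langle\nabla\Phi(a_j),Z-a_j\rangle\le\psi_*(Z)+\langle a_j-a^*,Z-a^*\rangle-\Delta_j\le\frac{r^2}{100}+\frac r5\sqrt{2\Delta_j}-\Delta_j<0.$$
Hence $\mathbb P(Z\in K_n)\ge1/2$.

*Its relative entropy.* Change of variables gives
$$\mathrm{KL}(Z\|\omega)=\frac{\mathbb E\big[\|Z-a_0\|^2-\|\sigma\zeta\|^2\big]}{2\sigma^2}-\mathbb E\log\det\big(I-\nabla^2E(\sigma\zeta)\big).$$
Since $\mathbb E\langle g,\zeta\rangle\ge0$, the first term is at most $(r^2+\mathbb E\|g\|^2)/\sigma^2\le401\Gamma$. The eigenvalues of $\nabla^2E$ lie in $[0,\tau/(1+\tau)]$, so the second term is at most $(1+\log(1+\tau))\Gamma$.

Data processing now gives $\omega(K_n)\ge\frac14e^{-2\mathrm{KL}(Z\|\omega)}\ge e^{-C'L^2}$. This is a contradiction once the constant in $n$ is large. ∎

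### B.3 Relaxation of the chain

Set $\gamma=h/(4\sqrt{C_P})$, so that $\delta\le\gamma$. Norms of functions are taken in $L^2(\Pi)$.

**Lemma B.3.** Every mean-zero $F$ satisfies $\|F\|\le C\gamma^{-1}\|(I-\mathcal P^*)F\|$.

*Proof.* Put $r=(I-\mathcal P^*)F$ and $D^2=\|F-\Pi_xF\|^2+\|F-\Pi_yF\|^2$. Since $\mathcal K\mathcal R$ is a contraction,
$$\gamma D^2\le\langle F,r\rangle. \tag{6}$$

The $y$-marginal $e^{-U_h}$ is log-concave and has Poincaré constant at most $2C_P$. Let $\mathcal L=\Delta-\nabla U_h\cdot\nabla$. Fix $\phi\in C_c^\infty$ and put $a=\|\mathcal L\phi\|$. Bochner's identity and the Poincaré inequality give
$$\mathbb E\|\nabla^2\phi\|_F^2+\mathbb E\|\nabla\phi\|_{\nabla^2U_h}^2=a^2,\qquad\|\nabla\phi\|\le\sqrt{2C_P}\,a. \tag{7}$$
We test $r$ against $g=\phi(y')-\phi(y)$, where $y'=2x-y$. Note that $\mathcal Rg=-g$.

*Conditioning on $x$.* Here $y=x-hq$ and $y'=x+hq$ with $q$ standard Gaussian. The Gaussian Poincaré inequality gives
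$$\|g\|\le Ch\sqrt{C_P}\,a,\qquad\|\nabla\phi(y')-\nabla\phi(y)\|\le2ha. \tag{8}$$
Expand $\phi(x-hq)=\sum_n\phi_n$ by Hermite degree in $q$. Then
$$g=-2\sum_{n\text{ odd}}\phi_n,\qquad\sum_nn(n-1)\|\phi_n\|^2\le h^4a^2.$$
So $g=-2\sum_nn\phi_n+g_1$, where $\Pi_xg_1=0$ and $\|g_1\|\le Ch^2a$.

Also $\sum_nn\phi_n=-h\langle q,\nabla\phi(y)\rangle-h^2\Delta\phi(y)$, and $\bar q:=\mathbb E[q\mid y]=-h\nabla U_h(y)$. Therefore $\Pi_y\sum_nn\phi_n=-h^2\mathcal L\phi$, and
$$\langle\Pi_yF,g\rangle=2h^2\langle\Pi_yF,\mathcal L\phi\rangle+O(h^2aD). \tag{9}$$

*Conditioning on $y$.* Write
$$g=\Pi_yg+2h\langle\nabla\phi(y),q-\bar q\rangle+g_2.$$
The law $\rho_y$ has Poincaré constant at most $1$, so (8) gives $\|g_2\|\le4h^2a$.

Fix $y$ and a vector $u$. Along the half-turn, the initial and final positions satisfy
$$q_{\rm end}+q_0-2\bar q=2(q_\circ-\bar q)+\sum_{\text{jumps at }s}\sin(s)\,\Delta v_s.$$
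The first term has mean zero given $q_0$, because $\mathbb E_{\rho_y}\nabla f=-\bar q$. The jumps of $v$ have compensator $-2\langle v,w/\|w\|\rangle_+^2\,w\,ds$, averaged over the gradient noise. In stationarity, $q_s$, $v_s$ and $q_\circ$ are independent. Jensen's inequality thus gives
$$\mathbb E_{\rho_y}\big[(I+\mathcal K)\langle u,q-\bar q\rangle\big]^2\le C\,\mathbb E\langle u,w\rangle^2\le C\big(\operatorname{Var}_{\rho_y}(\partial_uf)+\delta^2\|u\|^2\big).$$

Since $\nabla^2f\preceq I/2$, the Poincaré inequality gives $\operatorname{Var}(\partial_uf)\le\frac12\mathbb E\,\partial_u^2f$. On the other hand,
$$h^2\|u\|^2_{\nabla^2U_h(y)}=\mathbb E\,\partial_u^2f-\operatorname{Var}(\partial_uf).$$
So the variance is at most $h^2\|u\|^2_{\nabla^2U_h(y)}$. Taking $u=\nabla\phi(y)$ and using (7), we obtain
$$g+\mathcal Kg=2\Pi_yg+g_3,\qquad\Pi_yg_3=0,\qquad\|g_3\|\le Ch^2a. \tag{10}$$

*Conclusion.* We have
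$$(I-\mathcal P)g=(1-2\gamma)(g+\mathcal Kg)+\gamma(I-\Pi_x)g+\gamma(I-\Pi_y)g.$$
By (8)–(10),
$$\langle r,g\rangle=4(1-2\gamma)h^2\langle\Pi_yF,\mathcal L\phi\rangle+O(h^2aD).$$
The functions $\mathcal L\phi$ are dense among mean-zero functions of $y$ (Cordero-Erausquin et al., 2004). Hence $\|\Pi_yF\|\le C(D+\|r\|/\gamma)$. Together with (6) and $\|F\|\le\|\Pi_yF\|+D$, this proves the lemma. ∎

Let $\mathcal A=n^{-1}\sum_{j<n}\mathcal P^j$ with $n=\lceil C/\gamma\rceil$. Since $\|(I-\mathcal P^*)\mathcal A^*F\|\le2\|F\|/n$, the operator $\mathcal A^*$ contracts mean-zero functions by $1/e$. So $\mathcal A^{\lceil L\rceil}$ takes any measure dominated by $CW\Pi$ to within negligible total variation of a multiple of $\Pi$. It uses $NL^{O(1)}$ steps.

### B.4 Implementation

We show that one step can be simulated with $L^{O(1)}$ queries and negligible error. Domination by $CW\Pi$ is preserved by the chain, so it suffices to bound the errors in stationarity.

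By Lemma B.1(3), all but a negligible set of $y$ satisfy $\mathbb E_{\rho_y}\|\nabla^2f\|_F^2\le2L^{-4}$. For such $y$, the function $\|\nabla f(q)+\bar q\|$ is $L^{-2}$-Lipschitz. Its mean is at most $2L^{-2}$ by the Poincaré inequality. Gaussian concentration for $\rho_y$ gives
$$\mathbb E_{\rho_y}\exp\big(cL^4\|\nabla f+\bar q\|^2\big)\le2. \tag{11}$$

**Sampling from $\rho_y$.** At the current point $q$, put $z=-\hat\nabla f(q)$. By (11), $\|z-\bar q\|\le CL^{-3/2}$ except with negligible probability. With $\psi=f+\langle z,\cdot\rangle$, we have $\rho_y\propto e^{-\psi}\mathcal N(z,I)$. Put $\bar\psi=\mathbb E_{\rho_y}\psi$.

A $1$-strongly log-concave law satisfies $\mathbb Ee^{\varphi-\mathbb E\varphi}\le\mathbb Ee^{\|\nabla\varphi\|^2}$ (Bobkov and Götze, 1999). With (11), this gives $\mathbb E_{\rho_y}e^{2L|\psi-\bar\psi|}\le C$. Consequently $\mathcal N(z,I)(B)\le C\rho_y(B)^{1/2}$ for every set $B$. Moreover, $|\psi-\bar\psi|\le1/2$ outside a set that is negligible under both laws.

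Draw $q'\sim\mathcal N(z,I)$ once. Then propose $q''\sim\mathcal N(z,I)$ up to $CL$ times, accepting with probability $\min(1,e^{\psi(q')-\psi(q'')-1})$. Outside the negligible set, the exponential lies in $[e^{-2},1]$. The output is therefore within negligible total variation of an independent draw from $\rho_y$.

**The half-turn.** Propose reflections at the rings of a rate-one Poisson clock, and accept them with probability $\min(1,\langle v,w\rangle_+)$. By (11), $\langle v,w\rangle\le1$ except with negligible probability, and its second moment is at most $Cd$. So the expected number of missed reflections is negligible. More than $L$ rings occur with negligible probability.

**Inexact evaluations.** The expected number of evaluations at irregular points is negligible. This follows from stationarity and the bound on $\mathcal N(z,I)(B)$. At a regular point, Lemma B.2 has error $\delta^2$. This changes the law of $\hat\nabla f$ by $O(\delta)$ in total variation, and changes acceptance probabilities by $O(\delta^2)$.

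### B.5 Returning to the target

Starting from $x\sim\nu$, draw $y$ given $x$. Apply $\mathcal A^{\lceil L\rceil}$, and accept the current $x$ with probability $e^{U(x)-V(x)}$. Repeat until acceptance, at most $CL$ times.

In the ideal chain, the surviving measure is always dominated by $CW\Pi$. Up to negligible error, each round therefore accepts a multiple of $\pi$. By (5), it accepts a constant fraction of the surviving mass. The output is within negligible total variation of $\pi$.

Finally, return to the original coordinates and project the output onto the ball of radius $2\sqrt{dL}$. By Gaussian concentration, its law $\pi'$ has negligible $W_2^2(\pi',\pi)$. Add noise $\mathcal N_s=\mathcal N(0,sI)$ with $s=\epsilon^2/(4\tau)$. Convexity gives $\pi*\mathcal N_s\le e^{s\|\nabla V\|^2/2}\pi$. Zhang et al. (2026) prove $\log\mathbb E_\pi e^{s\|\nabla V\|^2}\le2s\tau$ for $s\le1/(4\lambda_1)$. The weak triangle inequality now gives
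$$\mathrm{KL}(\pi'*\mathcal N_s\|\pi)\le2\,\mathrm{KL}(\pi'*\mathcal N_s\|\pi*\mathcal N_s)+2s\tau\le\frac{W_2^2(\pi',\pi)}s+2s\tau\le\epsilon^2.\qquad∎$$

## C Proof of Theorem 4.2

Take $m=N=N_H$. The term $i=N+1$ of (2) shows that $\lambda_{N+1}\le N^2$. Hence (2) gives
$$\sum_{i>m}\lambda_i^2\le N^4,\qquad\lambda_{m+1}\operatorname{tr}\Omega\le N^2.$$

Let $P$ project on the first $m$ coordinates, and let $\Sigma=\operatorname{Cov}(PX)\preceq I$. Chen et al. (2026a, Result 1) sample from $\pi$ to high accuracy with $\tilde O(\kappa^{2/3}d^{1/3})$ expected queries. Run their sampler $\tilde O(m)$ times independently. By truncation and the matrix Chernoff bound, this gives an estimate with $\frac12\hat\Sigma\preceq\Sigma\preceq2\hat\Sigma$, with probability at least $1-\epsilon$.

Let $A=(\hat\Sigma/2)^{1/2}O\oplus I$. Choose the orthogonal matrix $O$ to make the first block of $A^\top HA$ diagonal and decreasing. Since $\|A\|\le1$, its entries are at most $\lambda_1,\dots,\lambda_m$. This proves (P1).

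Under $\pi_A$ we have $P\preceq\operatorname{Cov}(PX)\preceq4P$ and $\operatorname{Cov}(QX)\preceq Q$. So $\operatorname{Cov}(\pi_A)\preceq8I$, which proves (P2).

Also $\nabla^2V_A\succeq A^\top A\succeq Q$. Theorem 4.1 bounds the left side of (P3) by $CL^3(L^{-4}+L^{-8})\le1$. Proposition 3.4 gives the kernel.

For the second claim, use accuracy $\epsilon'=\epsilon/(Cn)$ and $W=1/\epsilon'$. Every measure $\nu\le\pi$ then has $\nu\mathcal Q$ within $\epsilon'$ of $\nu(\mathbb R^d)\pi$ on every set. Indeed, either its mass is below $\epsilon'$, or its normalization is $W$-warm.

Start from one more $\epsilon'$-accurate sample and iterate $\mathcal Q$. By induction, $X_{j-1}$ is within $j\epsilon'$ of $\pi$. So $\mathbb P(\mathcal E,X_{j-1}\in\cdot)$ is within $j\epsilon'$ of a measure dominated by $\pi$. Definition 3.2 follows. ∎

## D Proof of the Results in Section 5

### D.1 Proof of Lemma 5.1

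Let $P$ project on the first $\min(m,d)$ coordinates. Take a $\tau^{-1/2}$-net of the ball of radius $\varrho$ in its range. The net has at most $e^{CmL}$ points. For a net point $v$, let
$$B_v=\{x:\ D_x(u')\le m\text{ for some }u'\text{ with }\|u'\|\le\varrho,\ \|Pu'-v\|\le\tau^{-1/2}\}.$$
By a union bound, except with negligible probability, every $B_v$ containing $X_0$ has $\pi(B_v)\ge e^{-C'mL}$.

Given $u$ as in the lemma, choose $v$ within $\tau^{-1/2}$ of $Pu$. Then $X_0\in B_v$. Let $T$ be the Knothe map from $\pi$ to $\pi(\cdot\mid B_v)$, and let $\bar T=(1-\theta)\,\mathrm{id}+\theta T$.

For each $x$, let $u'$ be a witness for $Tx\in B_v$. Then $\|u-u'\|_H^2\le4+4\lambda_{m+1}\varrho^2$. By (3) and convexity, the function $\Psi(x)=\frac12[V(x+\theta u/2)+V(x-\theta u/2)]$ satisfies
$$\Psi(\bar Tx)\le(1-\theta)V(x)+\theta V(Tx)+\tfrac12\theta m+\theta^2(1+\lambda_{m+1}\varrho^2).$$
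Lemma A.1 finishes the proof. ∎

### D.2 A typical point has room to move

Let $\Sigma=\operatorname{Cov}(\pi)$ and $\ell=\tau^{-2/5}L^{-5}$.

**Lemma D.1.** With probability at least $1-C/L$ over $X_0\sim\pi$, we have $D_{X_0}(z)\le1$ whenever $\|z\|_{\Sigma^{-1}}\le\ell$.

*Proof.* Use the coordinates of Appendix C, built from the exact covariance. In these coordinates, each such $z$ has norm at most $3\ell$. Let $P_0$ project on the coordinates with $\lambda_i>N_H^2$. By (P3), $\mathbb E\|P_0\nabla V\|\le CN_HL^4$.

Let $V^+(x)$ be the maximum of $V(x+z)$ over $z=P_0z$ with $\|z\|\le6\ell$. Passing to the inner parallel body at distance $6\ell$ reduces the volume of a convex body by at most $6\ell$ times its surface area. Apply this to the superlevel sets of $e^{-V}$ in each translate of the range of $P_0$. The coarea formula gives
$$\mathbb E\big[1-e^{V-V^+}\big]\le6\ell\,\mathbb E\|P_0\nabla V\|\le C/L.$$
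So $V^+-V\le1/2$ with probability at least $1-C/L$. On this event, for $\|z\|\le3\ell$,
$$D_x(z)\le\tfrac12D_x(2P_0z)+\tfrac12D_x\big(2(I-P_0)z\big)\le\tfrac12+18\ell^2N_H^2\le1.\qquad∎$$

### D.3 Proof of Theorem 5.2

Here constants may depend on the fixed warmness $W$. Set
$$N=\tau^{0.49},\qquad m=\lceil\tau^{0.04}\rceil,\qquad\varrho^2=m^3/\tau.$$
Then $\sum_{i>m}\lambda_i^2\le\tau^2/m\le N^4$ and $\operatorname{tr}\Omega\le\tau/N^2$.

**Learning a metric.** Take a warm draw $X_0$, write $D=D_{X_0}$, and start with $B=I$. Repeat the following steps.

1. Let $A=B^{-1/2}O$, where $O$ is orthogonal and makes $A^\top HA$ diagonal and decreasing. Since $B\succeq I$, property (P1) holds.
2. Draw a vector $\zeta$ of independent signs and put $u=(m/N)A\Omega^{1/2}\zeta$. Then $\|u\|\le\|u\|_B\le\varrho$. The test *passes* if $D(u)\le m$.
3. If it fails, put $w=\nabla D(u)/\langle\nabla D(u),u\rangle$ and replace $B$ by $B+\varrho^2ww^\top$.

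Stop after $\lceil10L\rceil$ consecutive passes.

**Number of updates.** Since $\langle w,u\rangle=1$, each update at least doubles $\det B$. We have $\nabla D(0)=0$ and $0\preceq\nabla^2D\preceq2H$. Cocoercivity gives
$$\|w\|_{H^{-1}}^2\le\frac{2}{\langle\nabla D(u),u\rangle}\le\frac2m.$$
After $n$ updates, write $B_{ii}=1+\lambda_it_i$, so that $\sum_it_i\le2n\varrho^2/m$. By Hadamard's inequality,
$$n\log2\le\sum_i\log(1+\lambda_it_i)\le\sum_i\sqrt{\lambda_it_i}\le\sqrt{2n\tau\varrho^2/m}.$$
Hence $n\le5m^2$, and learning takes $O(m^2L)$ queries.

**Property (P3).** Except with negligible probability, the final $B$ passes a fresh test with probability at least $0.9$, and Lemma 5.1 applies. Take $\theta=1/(mL^3)$. Since $\lambda_{m+1}\varrho^2\le m^2$, every passing $u$ has $G(\theta u/2)\le CL^{-2}$. Lemma A.3 with $J=\lceil2L\rceil$ gives
$$\mathbb E_\pi\chi(\langle\nabla V,\theta u/2\rangle)\le C/L.$$
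For any fixed $g$, the Paley–Zygmund inequality gives $|\langle g,\Omega^{1/2}\zeta\rangle|\ge\frac12\|g\|_\Omega$ with probability at least $3/16$. With probability at least $3/16-1/10$, this holds and the test passes. Averaging over $\zeta$ gives
$$\mathbb E_{\pi_A}\,\chi\big(\|\nabla V_A\|_\Omega/(4NL^3)\big)\le C/L,$$
which implies (P3).

**Property (P2).** With probability at least $1/2$, the draw $X_0$ satisfies Lemma D.1. If $D(z)\le1$ and $u$ fails the test, convexity gives $\langle\nabla D(u),z-u\rangle\le0$, that is, $\langle w,z\rangle\le1$. So every update has $\|w\|_\Sigma\le1/\ell$, and
$$t(B):=\operatorname{tr}\big((B-I)\Sigma\big)\le\frac{5m^2\varrho^2}{\ell^2}\le160L^{10}.$$
Since $\Sigma\preceq I$, we have $\operatorname{Cov}(\pi_A)\preceq(1+t(B))I$.

**Selection.** Learn $CL$ metrics from independent draws. Except with negligible probability, all satisfy (P3), and one has $t(B)\le160L^{10}$.

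For independent $X,X'\sim\pi$, the variable $Y=\|X-X'\|_{B-I}$ has $\mathbb EY^2=2t(B)$. As a seminorm of a log-concave vector, it satisfies $\mathbb P(Y\le s\sqrt{\mathbb EY^2})\le Cs$ unless it vanishes identically (Latała, 1999). Together with Markov's inequality, this shows that for warm draws $Y^2$ is within a constant factor of $t(B)$ with probability at least $3/4$.

Choose the metric with the smallest median of $Y$ over $CL$ fresh pairs. Except with negligible probability, it has $t(B)\le CL^{10}$ and so satisfies (P2).

Apply Proposition 3.4 to one further warm draw. The failure probabilities above are absorbed in the total variation error before the last paragraph of Appendix B.5. ∎

## E Proof of Theorem 6.1

Put
$$r=2\sqrt{\log(nk)},\qquad u=c_1k/r^4,\qquad\Lambda=ure^{r^2/2},\qquad w=c_2/(kr^5),$$
where $c_1,c_2$ are small constants. The hypothesis lets us assume that $r$ and $u$ are large.

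**The family.** Let $\mathcal A$ be a Poisson process on the unit sphere whose intensity $\mathfrak m$ is uniform with total mass $\Lambda$. Let $l_i$ range over the affine functions $0$ and $\pm\langle a,x\rangle-r$ for $a\in\mathcal A$. With $p=\lceil\log(4\Lambda+1)\rceil\le Cr^2$, define $\phi(x)$ by
$$\sum_iz_i^p=1,\qquad z_i=\Big(1+\frac{l_i(x)-\phi(x)}w\Big)_+ .$$
Set $V(x)=\|x\|^2/2+k\phi(x)$.

Then $\phi$ is even and $C^2$, and $\max_il_i\le\phi\le\max_il_i+w$. Implicit differentiation shows that $\nabla\phi$ is a convex combination of the $\nabla l_i$, and that
$$\nabla^2\phi=\frac{p-1}w\cdot\frac{\sum_iz_i^{p-2}(\nabla l_i-\nabla\phi)^{\otimes2}}{\sum_iz_i^{p-1}}\succeq0.$$
The denominator is at least $1$. If $|\mathcal A|\le2\Lambda$, Hölder's inequality gives $\sum_iz_i^{p-2}\le e^2$. So $\operatorname{tr}\nabla^2V\le Ck^2r^7$.

Let $M(x)=\max(r,\max_a|\langle a,x\rangle|)$. The answer to a query at $x$ depends only on the points with $|\langle a,x\rangle|\ge(1-w)M(x)$.

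For uniform $a$, the density of $\sqrt k|a_1|$ is proportional to $(1-s^2/k)_+^{(k-3)/2}$. For $s\le2r$ it is comparable to $e^{-s^2/2}$. Define $s_0$ by $s_0^2=r^2-14\log r$. Call $\mathcal A$ *admissible* if
$$|\mathcal A|\le2\Lambda\qquad\text{and}\qquad\sqrt k\,M(x)\ge s_0\|x\|\quad\text{for all }x.$$
For a unit vector $x$, the set $\{a:\sqrt k|\langle a,x\rangle|>s_0+1/r\}$ has intensity at least $cur^7\gg k\log k$. A union bound over a $1/(r\sqrt k)$-net shows that $\mathcal A$ is admissible with probability at least $0.9$. The family consists of the admissible potentials.

**Samples certify empty sets.** Fix an admissible $\mathcal A$. By Šidák's inequality, the standard Gaussian measure of $\{M=r\}$ is at least the product of the measures of its slabs, which is at least $e^{-4u}$. On this set $k\phi\le1$. Hence
$$\pi\le e^{4u+1}e^{-k\phi}\,\mathcal N(0,I).$$
Call $x$ *good* if $\|x\|\ge(1-r^{-2})\sqrt k$ and $M(x)\le r+1/r$. The $\pi$-probability of failing this is at most $e^{4u+1}(e^{-ck/r^4}+e^{-k/r})\le0.01$.

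For good $x$, the cap $B_x=\{a:|\langle a,x\rangle|>r+1/r\}$ contains no point of $\mathcal A$, and $\mathfrak m(B_x)\ge cu$.

Since $\pi$ is even and $1$-strongly log-concave, $\pi(x:a\in B_x)\le2(nk)^{-2}$ for every $a$. By Definition 3.2, $\mathbb P(a\in B_{X_i}\cap B_{X_j})\le7(nk)^{-4}$ for $i\ne j$. Therefore
$$\mathbb E\sum_{i<j}\mathfrak m(B_{X_i}\cap B_{X_j})\le7ur/k^2.$$
By Markov's inequality and inclusion–exclusion, the caps of the good outputs cover intensity at least $cnu$, with probability at least $0.8$.

**Queries reveal little.** Now let $\mathcal A$ be random, and reveal it as queries arrive. For a query $x\ne0$, scan the sphere in decreasing order of $|\langle a,x\rangle|$. Stop at the first point of $\mathcal A$, or at level $r$. Abort if $s:=\sqrt kM(x)/\|x\|<s_0$. Otherwise, also reveal the band between levels $(1-w)M(x)$ and $M(x)$. This determines the answer.

Given the past, the unrevealed points still form a Poisson process. So the newly scanned intensity is dominated by an exponential variable of mean $1$. The function $s(1-s^2/k)_+^{(k-3)/2}$ is nonincreasing for $s\ge2$. Hence the band has intensity at most
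$$C\Lambda ws_0e^{-s_0^2/2}\le Cwur^9\le1.$$
Each query thus reveals expected intensity at most $2$.

Let $\bar Q$ be the algorithm's largest expected query count over the family. Truncate it at $10\bar Q$ queries, and then query its $n$ outputs. With probability at least $1/2$, the process is admissible, no truncation occurs, and the good caps cover intensity $cnu$. On this event there is no abort, and the last $n$ queries scan those caps. Hence
$$2(10\bar Q+n)\ge cnu/2 .$$
Since $u$ is large, $\bar Q\ge c'nk/\log^2(nk)$. ∎
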